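# Nominal Logic Programming without Equivariant Unification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheney and Urban gave a complete resolution procedure for nominal logic programs. It relies on equivariant unification, which is NP-hard. They also showed that polynomial-time nominal unification suffices for a subclass, the name-restricted И-goal programs. We show that it suffices for every finite nominal Horn program, after a polynomial-time translation of program and query into that subclass. The translation computes symbolic answers. Relative to left-to-right execution of the flattened program, it takes cubically many resolution steps, whatever the sizes of the terms, and it preserves termination and nontermination. Changing the query is unavoidable in general: a relation defined by a nominal program is itself definable in the subclass exactly when it is closed under all renamings, including non-injective ones. We also replace "finitely many answers" in the logical completeness theorem by an optimal bound that is independent of the program. The bound applies when the assumption contains no equivariance constraint and the entailment persists under the addition of constructors.

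> Algorithm = Logic + Control.
> —Robert Kowalski [1979]

## 1. Introduction

A logic program should mean what its clauses say, whatever control the interpreter adds. For programs about syntax with binders, nominal logic [Pitts 2003] supplies the meaning and αProlog [Cheney and Urban 2008] supplies the control. The two do not always agree. Consider this program of Cheney and Urban, which opens a polymorphic type with a list of distinct type variables:

```
spec(monoTy(T), [], T).
spec(polyTy(⟨a⟩P), [a|L], T) :- a # L, spec(P, L, T).
```

The atom spec(polyTy(⟨c⟩monoTy(var(c))), [c], var(c)) follows from these clauses, but αProlog finds no proof. Before using the second clause it replaces a by a new name, which does not unify with c.

Cheney and Urban's completeness theorems offer two remedies. The first is *∼-resolution*, which unifies a goal with a clause head up to a permutation of names. It is complete for all programs, but requires NP-hard equivariant unification [Cheney 2010]. The second is to keep *≈-resolution*, based on the tractable nominal unification of Urban et al. [2004], and restrict the programs. Ours is an example that this restriction excludes. Later work has either developed other solvers for the hard constraints [Lakin 2011] or adopted the restriction [Cheney and Momigliano 2017].

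In this paper we obtain completeness for all programs while leaving both ≈-resolution and its unification algorithm unchanged.

- Section 2 illustrates the idea, which is to keep the pending goals under a sequence of name-abstractions. Section 3 reviews the background.
- Section 4 translates every program into the restricted class. We prove that ≈-resolution on the translation is sound and complete, even with depth-first search, and that it preserves the termination behavior of the flattened program (Theorem 4.4).
- The same section sharpens logical completeness. Suppose that an assumption C without equivariance constraints entails a goal, however the language is extended by constructors. Then the number of answers needed to cover C is at most a generalized Bell number that does not depend on the program. This bound is attained (Theorem 4.7).
- Section 5 applies the translation to determine exactly which relations can be defined in the restricted class without changing the query (Theorem 5.2).
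- Section 6 discusses previous work and Section 7 concludes.

These results do not make an NP-hard problem easy. Choices formerly made inside the constraint solver become ordinary backtracking, so the search tree can be exponentially large although each transition takes polynomial time. Two routine proofs are in the appendix.

## 2. Programming with Telescopes

The second clause of spec can be written without names:

```
spec(polyTy(Z), [V|L], T) :- abs(V,P,Z), fresh(V,L), spec(P,L,T).
```

Here abs(V,P,Z) means Z ≈ ⟨V⟩P, and fresh(V,L) means V # L. Nominal unification cannot solve these constraints while V is a variable. A restricted clause can only abstract a name that it has just introduced with the fresh-name quantifier И, and such a name cannot be free in the clause's arguments.

It can, however, be *bound* in them. Suppose that the pending goals are passed around as a single term, under abstractions of the names they may need. We call such a term a *telescope*. A clause can open one of these abstractions with its own fresh name, which then plays the part of the bound name throughout the goals.

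**Example 2.1.** Place the goal spec(S,[V],T) under an abstraction of c. The clause above sets S = polyTy(Z) and leaves

```
abs(V,P,Z), fresh(V,[]), spec(P,[],T).
```

Opening the abstraction solves the first two goals, with V = c and Z = ⟨c⟩P. The first clause of spec then sets P = monoTy(T). The result is

```
spec(polyTy(⟨c⟩monoTy(T)), [c], T).
```

The variable T is unconstrained and may contain c. Up to a permutation of names, this answer includes every solution with a one-element list.

To make this a general method, we need finitely many clauses that can reach any binder of an arbitrarily long telescope. We also need to supply enough binders without losing termination.

## 3. Nominal Logic, Herbrand Models, and Resolution

### 3.1 Syntax

We follow Cheney and Urban [2008, §3]. A *language* L has r ≥ 1 name types ν and finitely many data types δ, constructors f and predicates p. Constructors return data types. Each name type has infinitely many names, and we assume that every type has a ground term. A bar denotes a finite list.

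```
Types        σ ::= ν | δ | ⟨ν⟩σ
Terms        t ::= a | X | f(t̄) | ⟨v⟩t | (v w)·t
Constraints  C ::= ⊤ | t ≈ u | v # t | t̄ ∼ ū | C ∧ C | ∃X.C | Иa.C
Goals        G ::= C | p(t̄) | G ∧ G | G ∨ G | ∃X.G | Иa.G
```

Here v and w are terms of name type. An expression is *name-restricted* if these positions always hold names and ∼ does not occur.

A *program* Δ is a finite set of closed clauses Иā.∀X̄. G ⇒ p(t̄), written p(t̄) :- G. Cheney and Urban's more general clauses elaborate to this form [2008, §5.2]. A program is *И-goal* if ā is empty in every clause. We call it *restricted* if it is both name-restricted and И-goal.

### 3.2 Semantics

Ground terms are identified up to α-equivalence, and supp(t) is the set of free names of t. A *renaming* ρ is a type-preserving function on names that moves only finitely many of them. It acts on ground terms without capture. The term ρ·t depends only on the restriction of ρ to supp(t), and its support is ρ(supp(t)). A *permutation* is a bijective renaming.

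A *valuation* θ assigns ground terms to variables. Applying it may capture names: θ(⟨a⟩X) = ⟨a⟩θ(X). On ground terms, ≈ is equality, a # t means a ∉ supp(t), and t̄ ∼ ū means π·t̄ = ū for some permutation π.

We often use the *some/any property*. A formula Иa.G holds iff G holds for some, equivalently every, choice of a that avoids the other free names of G and the supports of the values of its free variables.

Every program has a least Herbrand model H(Δ). A ground goal holds in it iff it has a finite *ground proof*. Such a proof justifies each atom by a clause instance, picks disjuncts and witnesses, and has true constraints at its leaves. Permutations map ground proofs to ground proofs.

### 3.3 Resolution

We use two published results.

**Theorem 3.1** [Urban et al. 2004; Levy and Villaret 2010]. *Solvability of a finite set P of name-restricted equations and freshness constraints is decidable in polynomial time. If P is solvable, there are an idempotent substitution γ and a set F of constraints a # Z, on variables not bound by γ, such that θ solves P iff θ = θ∘γ and θ solves F. The pair (γ,F) uses only symbols of P. Neither it nor solvability changes when constructors are added to the language.*

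**Theorem 3.2** [Cheney and Urban 2008, §4.4]. *A valuation satisfies G in H(Δ) iff it solves an answer computed for G by ∼-resolution.*

An answer of ∼-resolution is a constraint determined by a choice of clauses and disjuncts. Its derivation uses only the constructors of Δ and G, and depends on the language only through satisfiability tests on the constraints collected so far. We write as constraints the freshness assumptions that Cheney and Urban record in contexts.

For restricted programs, *≈-resolution* maintains a list of goals and a *store* of atomic constraints. It reduces the leftmost goal as follows.

- An atom p(ū) becomes ∃X̄. ū ≈ t̄ ∧ G, for a clause ∀X̄. G ⇒ p(t̄). This is a *backchaining step*.
- A conjunction is split, a disjunction becomes one of its disjuncts, and ⊤ is deleted.
- ∃X.G becomes G, with X new.
- Иa.G becomes G, with a new, and a # X is stored for every variable X introduced so far, including those of the query.
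- An atomic constraint moves to the store, provided that the store remains solvable.

When no goal remains, the *answer* is the store with the new variables and names quantified, in order, by ∃ and И. We need the usual lifting lemma in the following form.

**Lemma 3.3.** *Let Δ be restricted and G name-restricted.*

1. *A valuation θ solves the answer of a derivation iff θ(G) has a ground proof making the same choices of clauses and disjuncts.*
2. *The choices of any ground proof of an instance of G are those of a successful derivation.*
3. *If θ solves the store of an unfinished derivation, then every call already completed is true under θ.*

## 4. Completeness

### 4.1 Flat programs

We first isolate the operations on names. The *primitives* are the predicates abs and fresh of Section 2, at all types needed. A *flat clause* is a Horn clause A :- B₁,…,Bₙ whose terms contain only variables and constructors, and whose head is not a primitive.

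**Lemma 4.1.** *Every program can be transformed in polynomial time into a flat program that gives its predicates the same meaning.*

The construction keeps the left-to-right order of goals. For a program without ∼, each use of an original clause becomes a bounded number of uses of flat clauses and primitives. From now on we measure executions on this flat form.

A *step* Γ → Γ′ between lists of ground atoms does one of two things. It replaces the first atom by the body of a ground clause instance with that head, or it deletes a true primitive at the front of the list. In the second case the step *uses* the name that is the primitive's first argument.

A *run* is a sequence of steps, and it is *successful* if it ends in the empty list. An atom is true iff it has a successful run. Permutations map runs to runs.

A predicate q is *terminating* if the runs from ground atoms q(t̄) have bounded length. By König's lemma, this says that left-to-right search for q(X̄), with a complete solver for the primitives, has a finite tree.

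### 4.2 The translation

Fix a program Δ and a predicate q. Introduce three new data types.

- *Numerals* have constructors z and s.
- *Goal lists* have a constructor nil and, for each predicate p of the flat program, primitives included, a constructor written p(t̄)::R.
- *Telescopes* have a constructor body, taking a goal list, and for each name type ν a constructor bind, taking a ν-abstraction of a telescope.

For distinct names ā = a₁,…,a_ℓ, put

> ⌈ā; Γ⌉ = bind⟨a₁⟩ ⋯ bind⟨a_ℓ⟩ body(Γ).

We call Γ *a body* of this telescope, and identify an atom with a one-element list.

The names ā are fresh for ⌈ā; Γ⌉, and together with the telescope they determine Γ. Suppose that c̄ is another list of distinct names of the same types, also fresh for the telescope. Some permutation π takes ā to c̄ and fixes the telescope's support, so

> ⌈ā; Γ⌉ = ⌈c̄; π·Γ⌉.  (1)

In particular, any two bodies of a telescope differ by a permutation.

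The translation Δ♭ has two groups of clauses. The first performs one step. It contains (S1) for each flat clause A :- B₁,…,Bₙ, and copies of the other clauses for all name types and all primitives that occur.

```
(S1) step(body(A::R), body(B₁:: … ::Bₙ::R)).

(S2) step(T,T′) :- Иa.∃U,U′. T ≈ bind⟨a⟩U, T′ ≈ bind⟨a⟩U′,
                   (step(U,U′) ∨ use(⟨a⟩U, ⟨a⟩U′)).

(S3) use(Z,Z′)  :- Иa.Иb.∃U,U′. Z ≈ ⟨a⟩bind⟨b⟩U, Z′ ≈ ⟨a⟩bind⟨b⟩U′,
                   use(⟨a⟩U, ⟨a⟩U′).

(S4) use(Z,Z′)  :- Иa.∃X,R. Z ≈ ⟨a⟩body(abs(a,X,⟨a⟩X)::R),
                   Z′ ≈ ⟨a⟩body(R).

(S5) use(Z,Z′)  :- Иa.∃X,R. Z ≈ ⟨a⟩body(fresh(a,X)::R),
                   Z′ ≈ ⟨a⟩body(R), a # X.
```

Clause (S2) either passes a binder or selects it. Clause (S3) carries the selected binder inwards, abstracting it again before each call, until (S4) or (S5) can use it.

**Lemma 4.2.** *Let a, b₁,…,b_ℓ be distinct names, Γ a ground goal list, and T′ a ground telescope for which b̄ is fresh. In H(Δ♭):*

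1. *use(⟨a⟩⌈b̄; Γ⌉, ⟨a⟩T′) holds iff T′ = ⌈b̄; Γ′⌉ for a step Γ → Γ′ that uses a.*
2. *step(⌈b̄; Γ⌉, T′) holds iff T′ = ⌈b̄; Γ′⌉ for a step Γ → Γ′ that uses no name or a name in b̄.*

*Proof.* Both parts are by induction on ℓ.

For (1), a is fresh for both arguments. By the some/any property we may take it as the first И-quantified name in (S3)–(S5), and cancel ⟨a⟩ from the equations.

- If ℓ = 0, only (S4) and (S5) can apply. They say that Γ begins with a true primitive whose first argument is a, and that T′ contains the rest of Γ.
- If ℓ > 0, only (S3) can apply. The name b₁ is fresh for both arguments and differs from a, so we may take it as b. The equations then say that U = ⌈b₂,…,b_ℓ; Γ⌉ and T′ = bind⟨b₁⟩U′. Since supp(U′) ⊆ supp(T′) ∪ {b₁}, the names b₂,…,b_ℓ are fresh for U′, and the induction hypothesis applies.

For (2), if ℓ = 0, only (S1) can apply, and its instances are exactly the steps that use no name. If ℓ > 0, only (S2) can apply. Taking b₁ as its fresh name determines U and U′ as above. By induction, the first disjunct gives the steps that use no name or one of b₂,…,b_ℓ. By (1), the second gives those that use b₁. □

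The second group of clauses supplies the binders.

```
(D1) start(z, body(q(X̄)::nil)).
(D2) start(s(N),T) :- Иa₁…Иa_r.∃U. T ≈ bind⟨a₁⟩…bind⟨a_r⟩U, start(N,U).

(D3) steps(z,T,T).
(D4) steps(s(N),T,T″) :- step(T,T′), steps(N,T′,T″).

(D5) done(body(nil)).
(D6) done(T) :- Иa.∃U. T ≈ bind⟨a⟩U, done(U).

(D7) main(N,T) :- start(N,T), steps(N,T,T′), done(T′).
(D8) main(N,T) :- start(N,U), steps(N,U,U′), main(s(N),T).
```

In (D2) there is one name of each name type, and (D6) has a copy for each name type. We identify numbers with numerals. By induction, start(n,T) holds iff T has rn binders, with types in the order prescribed by (D2), and its bodies are q-atoms. Likewise, done(T) holds iff the body of T is empty.

**Lemma 4.3.** *A ground q-atom A has a run of length n iff there are T and T′ such that A is a body of T and both start(n,T) and steps(n,T,T′) hold. The same is true of successful runs if we also require done(T′).*

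*Proof.* A run Γ₀ → ⋯ → Γₙ from A uses at most n names. Choose a list ā of distinct names that contains them and has n names of each type, in the order prescribed by (D2). Put Tᵢ = ⌈ā; Γᵢ⌉. Then start(n,T₀) holds, and Lemma 4.2 gives step(Tᵢ,Tᵢ₊₁) for all i < n.

Conversely, let T = T₀,…,Tₙ = T′ be linked by step. Choose distinct names c̄, of the types of the binders of T, that are fresh for every Tᵢ. By (1), T₀ = ⌈c̄; π·A⌉ for some π. Repeated use of Lemma 4.2 gives Tᵢ = ⌈c̄; Γᵢ⌉ for a run from π·A. Applying π⁻¹ gives a run from A.

In both directions, done(Tₙ) holds iff Γₙ is empty. □

### 4.3 Operational completeness

The query for Δ♭ is main(z,T). An answer *describes* an atom if the atom is a body of a value of T that solves the answer. The answer has *stage n* if its derivation uses (D8) n times and then (D7).

**Theorem 4.4.** *For every program Δ and predicate q, the program Δ♭ is restricted and is computable in polynomial time. The following hold for ≈-resolution from main(z,T).*

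1. *(Soundness and completeness.) There are finitely many answers of stage n. They describe exactly the q-atoms with a successful run of length n. Hence the answers together describe exactly the q-atoms of H(Δ).*
2. *(Cost.) An answer of stage n takes O(r(n+1)³) backchaining steps. Each transition takes time polynomial in the size of Δ♭ and the number of earlier transitions.*
3. *(Search.) Depth-first search, trying (D7) before (D8), finds every answer up to equivalence.*
4. *(Termination.) The search tree is finite iff q is terminating. In particular, the query fails finitely iff q is terminating and has no solution.*

*Proof.* The first sentence follows from Lemma 4.1 and inspection of the clauses.

Call the first two goals of (D8), with N = j, *test j*. By Lemma 4.3, test j has a true instance iff some q-atom has a run of length j.

We first claim that a derivation, finished or not, spends O(r(j+1)²) backchaining steps on test j, or on the body of (D7) with N = j. Fix a solution of its store. By Lemma 3.3(3), all completed calls are true under this solution. So start produces a telescope with rj binders, and by Lemma 4.2 each completed call of step preserves their number. Every call made within (S2), (S3) or (D6) is preceded by an equation that removes one bind from the first argument. Each call of step or done made by (D4) or (D7) therefore costs at most rj+1 backchaining steps. There are at most j+1 such calls, and start and steps recurse on the numeral. This proves the claim. Branching is finite, so each of these parts of the search tree is finite.

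(1) Finiteness follows from the claim. An atom described at stage n has a successful run of length n, by Lemmas 3.3(1) and 4.3.

Conversely, suppose that A has such a run. Its prefixes give true instances of tests 0,…,n−1. Lemma 4.3 gives a true instance of the body of (D7) in which A is a body of T. Together these form a ground proof of main(z,T). By Lemma 3.3, an answer of stage n describes A.

(2) Sum the bound of the claim over j ≤ n. The size of the store is polynomial in the size of Δ♭ and the number of transitions, so Theorem 3.1 bounds the cost of a transition.

(3) In a ground proof, the subproofs of the tests do not involve T, and each can be replaced by any other proof of an instance of the same test. By Lemma 3.3, the answers obtained from (D7) thus do not depend, up to equivalence, on how the earlier tests succeeded.

On reaching main(j,T), depth-first search exhausts the finite subtree for (D7). If test j has a true instance, the search then reaches main(j+1,T) in finite time. By induction it reaches every stage that has an answer.

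(4) If q is terminating, some test has no true instance. The claim then bounds the depth of the tree, so the tree is finite. Otherwise every test has a true instance, and the tree contains a call main(j,T) for every j. □

To run an arbitrary goal G, with free names ē and free variables X̄, add the clause q(ē,X̄) :- G for a new predicate q. By equivariance, θ satisfies G iff q(ē,θ(X̄)) is true. We read an answer K of stage n as the constraint

> ∃T.∃V̄. K ∧ distinct(V̄) ∧ T ≈ ⌈V̄; q(ē,X̄)⌉,  (2)

where V̄ consists of rn name variables and distinct(V̄) is a conjunction of freshness constraints. Formula (2) says that K describes q(ē,X̄). It serves only to interpret the output and is never passed to the solver.

**Corollary 4.5.** *For every program Δ and goal G, a valuation satisfies G in H(Δ) iff it solves an answer computed by ≈-resolution on the translation, read as in (2).*

Thus the conclusion of Theorem 3.2 is obtained with nominal unification alone.

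### 4.4 Logical completeness

The preceding results concern one valuation at a time. Logical completeness asks how many answers are needed to account for all solutions of an assumption C. Cheney and Urban [2008, §4.2] use compactness to conclude that finitely many suffice, which gives no bound.

An *extension* of L adds finitely many constructors to the data types of L. We write Δ,C ⊨ G if, in every extension, every solution of C satisfies G in the least Herbrand model of Δ. This holds whenever the entailment is valid in nominal logic, or merely in all finitely supported models. A set of constraints *covers* C if, in every extension, each solution of C solves one of them. Constraints such as (2) may also use the three auxiliary types, to which no constructors are added.

*Remark.* Extensions matter here. In the arXiv version of Cheney and Urban's paper, entailment is defined over the Herbrand models of one fixed language, and under that literal reading no finite cover need exist. The clauses nat(z) and nat(s(X)) :- nat(X) make nat(X) true of every numeral, but each answer covers only one. The compactness theorem they invoke concerns a larger class of models, and entailment over that class implies ours.

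Let ē and X̄ be the free names and variables of C and G. Consider the variables X̄ together with those bound in C, renamed apart. Each has a type ⟨ν₁⟩⋯⟨ν_j⟩β, with β a name type or a data type. Define:

- k, the number of these variables for which β is a name type;
- m, the number of names in ē or bound in C, plus the sum of the depths j of these variables.

Let Bell(k,m) be the number of partitions of a set of k+m elements in which m designated elements lie in different blocks. So Bell(k,0) is the usual Bell number, and Bell(0,m) = 1.

**Lemma 4.6.** *Suppose that C does not contain ∼. There are s ≤ Bell(k,m) extensions L₁,…,L_s and solutions θᵢ of C over Lᵢ with the following property. Let K₁,…,K_s be constraints on ē and X̄ that use no added constructor. If θᵢ solves Kᵢ for each i, then each Kᵢ has a solution over L, and K₁,…,K_s cover C.*

*Proof.* We split C into cases, choose a generic solution of each, and map it to all other solutions of that case.

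*Cases.* For each counted variable Y of depth j > 0, conjoin within its scope the valid constraint

> Иd₁…Иd_j.∃Y′. Y ≈ ⟨d₁⟩⋯⟨d_j⟩Y′.

Move all quantifiers to the front, using the law ∃Y.Иa.φ ⇔ Иa.∃Y. a # Y ∧ φ. This gives Иc̄.∃Ȳ.C₀ with C₀ quantifier-free. Add c # X to C₀ for all c in c̄ and X in X̄. The set M of names in ē and c̄ has m elements. By the some/any property, θ solves C iff π·θ extends to a solution of C₀ for some permutation π fixing ē.

Eliminate each variable of positive depth by substituting its equation. Of the remaining variables, k have name types and the others have data types. Up to permutations fixing M pointwise, an assignment κ of names to these k variables is determined by the equalities among its values and the elements of M. So there are at most Bell(k,m) such assignments. Choose a representative of each.

Substituting κ and evaluating swappings of names turns C₀ into a name-restricted problem. Discard κ if this problem is unsolvable. Otherwise call κ a *case*, and let (γ,F) be given by Theorem 3.1. Let M_κ be M together with the values of κ, and let Z̄ be the data variables not bound by γ.

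Composing the substitutions expresses each X in X̄ as a name-restricted term u_X, with names in M_κ and variables in Z̄. In every extension, the solutions of C are therefore, up to permutations fixing ē, exactly the valuations

> X ↦ η(u_X), where κ is a case and η solves its F.  (3)

*Generic solutions.* Fix a case κ. For each Z in Z̄, let ā_Z list the names a ∈ M_κ such that a # Z is not in F. Add a constructor g_Z from the types of ā_Z to the type of Z, and call the resulting language L_κ. The valuation Z ↦ g_Z(ā_Z) solves F, so (3) gives a solution θ_κ of C over L_κ.

*Transfer.* Suppose that θ_κ solves a constraint K that does not mention the g_Z. Let η be any solution of F over any extension. Let E be the finite set of names outside M_κ that are free in some η(Z). Then supp(η(Z)) ⊆ ā_Z ∪ E.

On ground syntax trees over L_κ that contain no name of E, define

```
h(a)       = a
h(⟨a⟩t)    = ⟨a⟩h(t)
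h(f(t̄))    = f(h(t̄))          if f is not one of the g_Z
h(g_Z(b̄))  = η(Z) with ā_Z simultaneously renamed to b̄.
```

The last renaming need not be injective. By induction, h commutes with permutations that fix E pointwise, and supp(h(t)) ⊆ supp(t) ∪ E.

These two properties show that h respects α-equivalence. Indeed, if a # u and t = (a b)·u with a,b ∉ E, then a # h(u) and h(t) = (a b)·h(u). So h is defined on all ground terms whose support avoids E.

We claim that if a valuation θ avoids E and solves a constraint with no g_Z and no free name in E, then h∘θ solves it too. The proof is by induction on the constraint.

- The map h commutes with the evaluation of terms, because every subterm of name type evaluates to a name outside E. Hence it preserves ≈.
- It preserves #, by the inclusion of supports.
- A permutation witnessing t̄ ∼ ū can be chosen to move only names in the supports of t̄ and ū. It then commutes with h.
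- A witness for ∃ can be moved off E by a permutation that fixes the values of θ and the free names of the constraint.
- A witness for И can be chosen outside E, and then it is also fresh for h∘θ.

The cases of ⊤ and ∧ are immediate.

Since h(g_Z(ā_Z)) = η(Z), the valuation h∘θ_κ is exactly (3). It therefore solves K, as do its images under permutations fixing ē. So K holds throughout the case κ. Finally, some η over L solves F, because all types are inhabited and supports can be permuted away from M_κ. □

**Theorem 4.7 (Optimal logical completeness).** *Let C be a constraint without ∼. For any program Δ and goal G, we have Δ,C ⊨ G iff C is covered by at most Bell(k,m) answers for G. This holds both for ∼-resolution on Δ and for ≈-resolution on the translation. For each k and m the bound is attained. In particular, one answer suffices when k = 0.*

*Proof.* If answers cover C, then soundness in each extension gives Δ,C ⊨ G.

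Conversely, suppose that Δ,C ⊨ G. Each θᵢ of Lemma 4.6 satisfies G over Lᵢ. By Theorem 3.2 or Corollary 4.5, applied to Lᵢ, it solves some answer Kᵢ. This answer mentions no added constructor. By the lemma, the Kᵢ cover C and each has a solution over L.

It remains to see that Kᵢ is also computed over L. For ∼-resolution, its solution over L shows that all satisfiability tests in its derivation succeed over L. For ≈-resolution, neither the translation nor its search tree depends on the added constructors, by Theorem 3.1.

For optimality, take C = ⊤ and G = p(e₁,…,e_m,X₁,…,X_k), with all arguments of one name type. Consider the partitions of the argument positions that separate the first m. For each, include a fact for p that assigns distinct И-quantified names to its blocks. Extensions add no elements to name types, so Δ,C ⊨ G. Each derivation chooses one fact, and by soundness its answer covers only that pattern of equalities. Hence Bell(k,m) answers are needed. □

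*Remark.* The program and the goal may contain ∼, but the assumption may not. On lists of names, define

```
ev(X,X).
ev(X,Y) :- ev((V W)·X, Y).
```

Then X ∼ Y entails ev(X,Y). An answer that uses the second clause j times cannot relate two disjoint lists of j+1 distinct names, so there is no finite cover.

## 5. Applications

The translation returns its solutions inside telescopes. We now determine when this change of query can be avoided.

### 5.1 Closure under renaming

**Lemma 5.1.** *The least Herbrand model of a restricted program is closed under all renamings.*

*Proof.* Say that ρ *isolates* a if ρ⁻¹({a}) = {a}. If ρ isolates a and b, then:

- ρ·⟨a⟩t = ⟨a⟩(ρ·t);
- ρ commutes with the swapping (a b);
- a # t implies a # ρ·t.

Hence ρ commutes with the evaluation of any name-restricted term whose names it isolates.

We show by induction on the size of ground proofs that if θ satisfies a name-restricted goal G, and ρ isolates the free names of G, then ρ·θ satisfies G. The observations above handle atomic constraints. Conjunction and disjunction are immediate. For ∃, apply ρ to the witness.

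For Иa, permute the subproof so that a is isolated by ρ and fresh for θ. This is possible because ρ isolates all but finitely many names. The induction hypothesis then applies, and a is also fresh for ρ·θ.

Finally, suppose that an atom is justified by an instance θ′ of a clause. A closed И-goal clause has no free names in its head or body. So the induction hypothesis applies to the body for every ρ, and the instance ρ·θ′ justifies the renamed atom. □

For example, no restricted program defines inequality of names. Nor does one define spec, since identifying two names turns a permitted list [a,b] into the forbidden list [a,a]. In this sense Cheney and Urban were right that spec lies beyond nominal unification.

### 5.2 The relations defined by restricted programs

Failure of closure under renaming is the only obstruction.

**Theorem 5.2.** *Let Q be the relation defined by a predicate q of an arbitrary program. One can construct, in time polynomial in the program and its language, a restricted program that defines the closure of Q under renamings. It uses auxiliary data types and predicates, and leaves the original types unchanged. Consequently, Q is definable by a restricted program iff Q is closed under renamings.*

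*Proof.* Add the following clauses to Δ♭. The variables V and W have name types. There is a copy of ren for each name type and each of the finitely many types that can occur inside a telescope, and a copy of (R3) for each constructor.

```
(R1) ren(Z,V,V)    :- Иa. Z ≈ ⟨a⟩a.
(R2) ren(Z,V,W)    :- Иa. Z ≈ ⟨a⟩W.
(R3) ren(Z,V,f(Ȳ)) :- Иa.∃X̄. Z ≈ ⟨a⟩f(X̄),
                      ren(⟨a⟩X₁,V,Y₁), …, ren(⟨a⟩Xₙ,V,Yₙ).
(R4) ren(Z,V,Y)    :- Иa.Иc.∃X,Y′. Z ≈ ⟨a⟩⟨c⟩X, Y ≈ ⟨c⟩Y′,
                      ren(⟨a⟩X,V,Y′).

(R5) inst(T,T).
(R6) inst(bind(Z),T′) :- ren(Z,V,U), inst(U,T′).

(R7) q′(X̄) :- main(z,T), inst(T, body(q(X̄)::nil)).
```

The resulting program is restricted.

We claim that ren(⟨a⟩u,b,y) holds iff y = u[b/a], the result of renaming a to b without capture. The right-hand side does not depend on the representative of the abstraction, so take a fresh for b and y. Now argue by induction on the size of u. Clauses (R1)–(R4) treat, respectively, the name a, another name, a constructor application, and an abstraction whose bound name has been chosen fresh. Each is the corresponding equation in the definition of u[b/a].

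Suppose that (R6) is applied to ⌈a₁,…,a_ℓ; Γ⌉ with V = b. By (1) we may assume that the binders avoid b. Then U = ⌈a₂,…,a_ℓ; Γ[b/a₁]⌉. So every body produced by inst is a renaming of a body of its input. By Lemma 4.3, if main(z,T) holds, then all bodies of T are true q-atoms. Hence q′ is contained in the closure of Q.

Conversely, by Theorem 4.4, each true q-atom is a body of some T satisfying main(z,T). Choosing V to be the outermost bound name at each use of (R6) removes the binders and leaves that body unchanged. Thus q′ contains Q. By Lemma 5.1 it contains the closure of Q.

The last assertion follows from this construction and Lemma 5.1. □

## 6. Comparison with Previous Work

### 6.1 Avoiding equivariance

Urban and Cheney [2005] gave a test for programs on which nominal unification is complete. Cheney and Urban [2008, §5.3] replaced it by the simpler И-goal criterion, which αCheck also adopts [Cheney and Momigliano 2017]. They translate arbitrary clauses into И-goal form, but that translation can change a clause's meaning, and it leaves name variables in binding positions.

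Theorem 4.4 applies to every program and has neither limitation. Theorem 5.2 complements their sufficient conditions on clauses with a necessary and sufficient condition on relations.

### 6.2 Stronger constraint solvers

Cheney [2010], Lakin [2011] and Schmidt-Schauß et al. [2019] solve constraints with unknown names directly. Analyzing the possible equalities between such names is a standard idea in this work, and it underlies the case split in Lemma 4.6. Replacing names by variables constrained to be distinct also appears in Lakin's paper. Our translation lets a restricted program carry out the case analysis itself.

### 6.3 Higher-order encodings

Gacek [2010] translates αProlog into a logic with higher-order terms and ∇-quantification in clause heads. He isolates the unrestricted operations in distinguished predicates, and Lemma 4.1 follows that idea. His target language can select free names through its clause heads. Ours cannot, by Lemma 5.1.

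The word *telescope* is de Bruijn's [1991]. Representing a goal explicitly as a function of its eigenvariables is familiar from McDowell and Miller [2002]. Clauses (D7) and (D8) implement iterative deepening, as used for Prolog by Stickel [1988]. Actions of non-injective renamings were studied by Gabbay and Hofmann [2008].

### 6.4 Logical completeness

Cheney and Urban's compactness argument follows the general theory of constraint logic programming [Jaffar et al. 1998]. In first-order logic programming, a single answer is obtained by replacing variables with new constants. Drabent [2016] discusses this technique and its dependence on the language. Lemma 4.6 adapts it to nominal terms. The constants become constructors applied to the permitted names, and variables of name type, which admit no new constants, account for the Bell number.

## 7. Conclusions

Nominal unification supports complete execution of every finite nominal Horn program, provided that queries and answers may be placed under name-abstractions. Without that allowance, restricted programs define exactly those program-definable relations that are closed under renaming. For assumptions without equivariance constraints, logical completeness holds with an optimal bound independent of the program.

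We have not implemented the translation. It explores symmetric choices of binders and repeats work between stages, and we make no claim that it outperforms a dedicated solver. Removing this redundancy, and extending the results to programs with negation, remain open.

## Appendix A. Proofs from Sections 3 and 4

*Proof of Lemma 3.3.* Associate with a state the conjunction of its store and its goals, with the new variables and names quantified in order. Both ∃ and И can be moved outwards across a conjunct that does not mention the bound symbol. Also, a # X holds under Иa for every X already in scope. So every transition that makes no choice replaces this formula by an equivalent one.

The other transitions replace a disjunction by a disjunct, or an atom p(ū) by ∃X̄. ū ≈ t̄ ∧ G′. The answer is therefore equivalent to G with all these replacements made. The solutions of that formula are precisely the valuations that have a ground proof with the given choices. This proves (1).

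A solution of a store also solves its quantified form, because the added freshness constraints let each name be its own witness. Conversely, given witnesses for the quantified form, apply a permutation that takes the И-witnesses to the names used by the derivation and fixes the free names of G. This yields a solution of the store.

A ground proof thus gives a solution of the final store obtained by following its choices. All earlier stores are subsets of this one, so no solvability test fails. This proves (2).

For (3), the current store contains the store of a successful derivation of the completed call. Apply (1) to that derivation. □

*Proof of Lemma 4.1.* Apply four transformations in order.

1. Replace t̄ ∼ ū by a call ev(t̄,ū). Define ev by the fact ev(X̄,X̄) and, for each name type, the clause ev(X̄,Ȳ) :- ev((V W)·X̄,Ȳ). This is correct because permutations are products of swappings.

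2. Rewrite each clause as p(Z̄) :- Z̄ ≈ t̄, G. Replace its outer И-quantified names by universally quantified variables, and begin the body with freshness constraints making them distinct. In an equivariant model, the original clause holds iff its instances hold for all lists of distinct names, so the meaning is unchanged.

   Then, working from the outside in, replace each goal Иa.G′ with free variables Y₁,…,Yₙ by

   > ∃V. V # Y₁ ∧ ⋯ ∧ V # Yₙ ∧ G′[V/a].

   This is the some/any property. No names remain.

3. Working from the inside out, replace each abstraction or swapping by a new existential variable Y. Define Y immediately before the atom or constraint in which it occurs. For ⟨V⟩t, use abs(V,t,Y). For (V W)·t, use the equation

   > ⟨V⟩⟨W⟩t ≈ ⟨W⟩⟨V⟩Y,

   expressed with four abs atoms. To justify this, note that a and b are both fresh for ⟨a⟩⟨b⟩t. So ⟨a⟩⟨b⟩t = (a b)·⟨a⟩⟨b⟩t = ⟨b⟩⟨a⟩((a b)·t), also when a = b. Abstraction by a fixed name is injective, so the equation determines Y as required.

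4. Replace # by fresh, and ≈ by a predicate defined by eq(X,X). Replace each disjunction by a call of a new predicate on its free variables, with one clause for each disjunct. Delete ⊤, rename the existential variables apart, and make them variables of the clause.

Each transformation takes polynomial time and preserves the meaning of the original predicates. The result is flat. □
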